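# A Short Proof of the Sub-optimality Bounds for Distributionally Robust First-Price Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantees of Zhang, Cheng, Feng and Zhou for KL-robust bidding from censored first-price auction data. The sub-optimality gap is $O(T^{-1/2})$ when the feature distribution is known. It is $O(\sqrt{(d+1)/T})$ when that distribution is unknown and the policy class has pseudo-dimension $d$. We keep their algorithms and assumptions and obtain smaller constants. The main observation is that an atom at zero makes the robust value Lipschitz in the $L^1$ distance between reward CDFs. This removes the dual variable before any statistics is done and lets us treat one reward level at a time. The classical VC inequality then finishes the proof, and we derive that inequality directly from Sauer's lemma by halving the sample. No covering number, packing theorem or entropy integral is used.

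## 1 Introduction

A bidder in a first-price auction often has to learn from logs that record only the winning price, and then bid in a market that has changed. Zhang, Cheng, Feng and Zhou [1] model the change by a Kullback–Leibler (KL) ball. They estimate the distribution of the highest competing bid by a ratio of CDFs and maximize a plug-in estimate of the robust value. Their Theorems 1 and 2 bound the resulting sub-optimality gap for a known and an unknown feature distribution, respectively.

Most of the work in [1] goes into Theorem 2. Its proof controls an empirical process indexed by both the policy and the dual variable, together with the estimated probability of a zero reward. It bounds the pseudo-dimension of the reward class and covers that class by Haussler's theorem. It then covers a family of exponential kernels, combines the covers, and applies Dudley's entropy integral. We show that all of these steps can be omitted.

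**Main Contributions.** We prove both theorems of [1] in slightly stronger form, using three ideas.

1. *Stability in $L^1$.* Two reward laws have robust values within $W/\kappa$ of each other, where $W$ is the area between their CDFs and $\kappa$ is a lower bound on the mass at zero of just one of them (Lemma 2). We therefore need no estimate of that mass and no distinction between small and large errors.
2. *One level at a time.* Since $W$ is an integral over reward levels, it suffices to bound the expected error at each fixed level. There the reward event is a difference of two subgraph events of the policy, so the definition of pseudo-dimension applies as it stands.
3. *Halving in place of chaining.* What remains is the textbook VC inequality (Lemma 3). To avoid importing covering arguments through a citation, we prove it by comparing a sample with a random half of itself.

The only results quoted without proof, beyond basic probability, are Sauer's lemma and the inequalities of Dvoretzky–Kiefer–Wolfowitz and McDiarmid.

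**Related work.** *Robust policy learning.* The closest work is [1]. From it we take the plug-in reward laws, the error bounds for the ratio estimators, the averaging over competing bids by Jensen's inequality, and the description of a reward event by two policy comparisons. Each is rederived below. KL duality is taken from Hu and Hong [2], and we include the standard proof. Si et al. [3] compare KL-robust values through quantiles. Xu et al. [4], like [1], compare exponential moments through the Kolmogorov distance.

*Continuity of risk measures.* The area $W$ is the 1-Wasserstein distance. Using it to control risk measures is an established method; see Pichler [5] and Prashanth and Bhat [6]. Lemma 2 is an estimate of this kind, with a constant that does not depend on the dual variable.

*The VC inequality.* Lemma 3 is classical and is usually proved by chaining [7, Example 5.24]. The elementary treatment of Csikós and Mustafa [8] also uses packings and chaining. We instead apply Lindeberg's replacement method to a smoothed maximum, following Chatterjee [9]. We combine it with repeated halving, a device familiar from discrepancy theory [10]. We have not seen this derivation elsewhere, but neither ingredient is new.

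## 2 Model and Dual Reformulation

### 2.1 Model Setup

The model is that of [1]. The pairs $(x_t,m_t)\in\mathcal X\times[0,1]$, $t=1,\dots,T$, of features and highest competing bids are i.i.d. with law $J=Q\times P$. The log contains $x_t$, the baseline bid $b_t=\pi_0(x_t)\in[0,1]$, and the price $y_t=\max\{b_t,m_t\}$.

Let $G$, $H$ and $L$ be the CDFs of $m_t$, $b_t$ and $y_t$. Independence gives $L=HG$. We write $H_T$, $L_T$ and $Q_T$ for the empirical versions of $H$, $L$ and $Q$, and $\|\cdot\|$ for the supremum norm on $[0,1]$.

**Policies and Rewards.** The value function $v$ is known, and each $\pi\in\Pi$ satisfies $0\le\pi\le v\le1$. For a radius $\rho\ge0$, define the reward, the robust value and the sub-optimality gap by
$$
r_\pi(x,m)=(v(x)-\pi(x))\mathbf 1_{\pi(x)\ge m},\qquad
V(\pi)=\inf_{D_{\rm KL}(J'\|J)\le\rho}\mathbb E_{J'}r_\pi,
$$
$$
R_{\rm DRO}(\hat\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi).
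$$
The pseudo-dimension of $\Pi$ is the VC dimension of the subgraph class $\{(x,s)\mapsto\mathbf 1_{\pi(x)\ge s}:\pi\in\Pi\}$.

**Assumption 1.** $H(0)\ge\varepsilon_0$ for a known $\varepsilon_0\in(0,1]$.

**Assumption 2.** For some $\kappa>0$, every $\pi\in\Pi$ satisfies $\mathbb P_J(r_\pi=0)\ge\kappa$.

As in [1], the maximizers that define the learning rules are taken to exist. We use the usual convention that suprema over function classes are jointly measurable in their remaining arguments, which is automatic for countable classes.

### 2.2 Strong Duality

For a random variable $X\in[0,1]$ and $\alpha>0$, put
$$
\mathcal E_\alpha(X)=-\alpha\log\mathbb Ee^{-X/\alpha},\qquad
\Psi(X)=\sup_{\alpha>0}\{\mathcal E_\alpha(X)-\alpha\rho\}.
$$
Including $\alpha=0$ as a limit, as [1] does, leaves the supremum unchanged.

**Lemma 1** (Strong Duality [2])**.** *For every $\pi\in\Pi$, we have $V(\pi)=\Psi(r_\pi(x,m))$, where $(x,m)\sim J$.*

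### 2.3 Generic Sub-optimality Bound

**Lemma 2** (Stability)**.** *If $X,Y\in[0,1]$ and $\mathbb P(X=0)\ge\kappa$, then*
$$
|\Psi(X)-\Psi(Y)|\le\frac1\kappa\int_0^1|\mathbb P(X>u)-\mathbb P(Y>u)|\,du .
$$

Lemmas 1 and 2 are proved in Appendix A. We now apply them to both learning rules at once.

Let $Q'$ be a distribution on $\mathcal X$, and let $g:[0,1]\to[0,1]$ be measurable. Draw $x\sim Q'$, and let $Y_\pi$ equal $v(x)-\pi(x)$ with probability $g(\pi(x))$ and zero otherwise. The *plug-in rule for $(Q',g)$* selects
$$
\hat\pi_T\in\arg\max_{\pi\in\Pi}\Psi(Y_\pi).
$$
This is the objective maximized in [1], because
$$
\mathbb Ee^{-Y_\pi/\alpha}=1-\mathbb E_{Q'}\big[g(\pi(x))\big(1-e^{-(v(x)-\pi(x))/\alpha}\big)\big].
$$

For $u\in[0,1]$, define
$$
f_{\pi,u}(x)=G(\pi(x))\mathbf 1_{v(x)-\pi(x)>u},\qquad
\Delta_{Q'}(u)=\sup_{\pi\in\Pi}\big|\mathbb E_{Q'}f_{\pi,u}-\mathbb E_Qf_{\pi,u}\big|.
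$$
Then $\mathbb P_J(r_\pi>u)=\mathbb E_Qf_{\pi,u}$, and $\mathbb P(Y_\pi>u)$ is the same expression with $(Q',g)$ in place of $(Q,G)$. These two probabilities differ by at most $\|g-G\|+\Delta_{Q'}(u)$. Under Assumption 2, the optimality of $\hat\pi_T$ and Lemmas 1 and 2 therefore give
$$
R_{\rm DRO}(\hat\pi_T)\le2\sup_{\pi\in\Pi}|\Psi(Y_\pi)-V(\pi)|
\le\frac2\kappa\Big[\|g-G\|+\int_0^1\Delta_{Q'}(u)\,du\Big].\tag{1}
$$

## 3 The Informative Case

### 3.1 Learning Rule

When $Q$ is known, so is $H$. Algorithm 1 of [1] is the plug-in rule for $(Q,\hat G_T)$, where $\hat G_T=\min\{L_T/H,1\}$.

### 3.2 Sub-optimality Bound

**Theorem 1** (Informative Case)**.** *Let Assumptions 1 and 2 hold, and let $\Pi$ be any policy class. For every $\delta\ge0$, with probability at least $1-\exp(-2T\varepsilon_0^2\delta^2)$,*
$$
R_{\rm DRO}(\hat\pi_T)\le\frac2\kappa\Big[\frac1{\varepsilon_0\sqrt T}+\delta\Big].
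$$

This implies [1, Theorem 1], which has prefactor $4/\kappa$ and failure probability $\exp(-T\varepsilon_0^2\delta^2/2)$.

*Proof Sketch.* The integral in (1) vanishes, and the other term is at most $\|L_T-L\|/\varepsilon_0$. Appendix B gives the details.

## 4 The Uninformative Case

### 4.1 Learning Rule

When $Q$ is unknown, Algorithm 2 of [1] is the plug-in rule for $(Q_T,\check G_T)$, where $\check G_T=L_T/\max\{H_T,\varepsilon_0\}$. Since $y_t\ge b_t$, we have $L_T\le H_T$, so $\check G_T$ takes values in $[0,1]$.

### 4.2 Sub-optimality Bound

To bound the integral in (1), we use the following classical inequality.

**Lemma 3** (VC Inequality)**.** *Let $d\ge1$ be an integer, let $\mathscr F$ be a nonempty class of $\{0,1\}$-valued functions of VC dimension at most $d$, and let $\xi_1,\dots,\xi_T$ be i.i.d. Then*
$$
\mathbb E\sup_{f\in\mathscr F}\Big|\frac1T\sum_{t=1}^Tf(\xi_t)-\mathbb Ef(\xi_1)\Big|\le250\sqrt{\frac dT}.
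$$

**Theorem 2** (Uninformative Case)**.** *Let Assumptions 1 and 2 hold, and let $\Pi$ have pseudo-dimension $d<\infty$. For every $\delta\ge0$, with probability at least $1-\exp(-2T\varepsilon_0^2\delta^2)$,*
$$
R_{\rm DRO}(\hat\pi_T)\le\frac2\kappa\Big[\frac2{\varepsilon_0\sqrt T}+500\sqrt{\frac dT}+3\delta\Big].
$$

The bound in [1, Theorem 2] is
$$
\frac4\kappa\Big[\frac2{\varepsilon_0\sqrt T}+2C\sqrt{\frac{d+1}T}+3\delta\Big],
$$
with failure probability $e^{-T\delta^2/2}+e^{-T\varepsilon_0^2\delta^2/2}$. Theorem 2 implies it with $C=125$, whereas the proof in [1] gives $C=150$. We have not optimized the constants.

*Proof Sketch.* At a fixed level $u$, two applications of Lemma 3 to the subgraph class bound $\mathbb E\Delta_{Q_T}(u)$. We integrate over $u$ and apply McDiarmid's inequality once to the total error. Appendix C proves the theorem and the lemma in full.

## 5 Conclusion

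Both guarantees of [1] follow from the deterministic inequality (1), whose right-hand side involves neither the radius nor the dual variable. The statistical work reduces to two empirical CDFs and the subgraph class of $\Pi$. The same argument covers any objective that is Lipschitz in the $L^1$ distance between reward CDFs.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Write $r=r_\pi$ and $\mathcal E_\alpha=\mathcal E_\alpha(r)$. Let $J_\alpha$ have density $e^{(\mathcal E_\alpha-r)/\alpha}$ with respect to $J$. Whenever $D_{\rm KL}(J'\|J)<\infty$,
$$
\mathbb E_{J'}r=\mathcal E_\alpha-\alpha D_{\rm KL}(J'\|J)+\alpha D_{\rm KL}(J'\|J_\alpha).
$$
The last term is nonnegative, so $V(\pi)\ge\Psi(r)$.

Conversely, if $\rho=0$, then $V(\pi)=\mathbb E_Jr=\lim_{\alpha\to\infty}\mathcal E_\alpha\le\Psi(r)$. Now let $\rho>0$. The function $k(\alpha)=D_{\rm KL}(J_\alpha\|J)$ is continuous and tends to zero as $\alpha\to\infty$, and $\mathbb E_{J_\alpha}r=\mathcal E_\alpha-\alpha k(\alpha)$. If $k(\alpha)=\rho$ for some $\alpha$, this gives $V(\pi)\le\Psi(r)$. Otherwise every $J_\alpha$ is feasible, so $V(\pi)\le\mathcal E_\alpha\le\Psi(r)+\alpha\rho$, and we let $\alpha\downarrow0$. □

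### A.2 Proof of Lemma 2

Let $W$ be the integral in the statement. Only the two laws matter, so we may generate $X$ and $Y$ by applying their quantile functions to one uniform variable. For each $u$, one of the events $\{X>u\}$ and $\{Y>u\}$ then contains the other. Hence
$$
\mathbb E|X-Y|=\int_0^1\mathbb E|\mathbf 1_{X>u}-\mathbf 1_{Y>u}|\,du=W.
$$

Fix $\alpha>0$ and put $M=\mathbb Ee^{-X/\alpha}\ge\kappa$. The weight $\ell=e^{-X/\alpha}/M$ has mean one and lies in $[0,1/\kappa]$. Jensen's inequality under this weight gives
$$
\frac{\mathbb Ee^{-Y/\alpha}}M=\mathbb E\big[\ell\,e^{(X-Y)/\alpha}\big]\ge e^{\mathbb E[\ell\,(X-Y)]/\alpha}\ge e^{-W/(\kappa\alpha)}.
$$
Since $s\mapsto e^{-s/\alpha}$ is $(1/\alpha)$-Lipschitz on $[0,1]$, we also have
$$
\frac{\mathbb Ee^{-Y/\alpha}}M\le1+\frac W{M\alpha}\le e^{W/(\kappa\alpha)}.
$$
Taking logarithms gives $|\mathcal E_\alpha(X)-\mathcal E_\alpha(Y)|\le W/\kappa$ for every $\alpha>0$. The suprema defining $\Psi(X)$ and $\Psi(Y)$ thus differ by at most $W/\kappa$. □

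## B Proofs in Section 3

The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that the empirical CDF $F_T$ of $T$ i.i.d. draws from any CDF $F$ satisfies
$$
\mathbb P(\|F_T-F\|>s)\le2e^{-2Ts^2},\qquad s\ge0.\tag{2}
$$

*Proof of Theorem 1.* Here $\Delta_Q=0$. Since $G=L/H\le1$ and $H\ge\varepsilon_0$, we have $\|\hat G_T-G\|\le\|L_T-L\|/\varepsilon_0$. By (2),
$$
\mathbb P\big(\|L_T-L\|>T^{-1/2}+\varepsilon_0\delta\big)\le2e^{-2}e^{-2T\varepsilon_0^2\delta^2}\le e^{-2T\varepsilon_0^2\delta^2}.
$$
The theorem follows from (1). □

## C Proofs in Section 4

### C.1 Proof of Theorem 2

We use McDiarmid's inequality [12]: if a function $Z$ of $T$ independent variables changes by at most $c$ when any one of them is changed, then $\mathbb P(Z>\mathbb EZ+s)\le e^{-2s^2/(Tc^2)}$ for $s\ge0$.

If $d=0$, then $\Pi$ has one element and the gap is zero. Assume $d\ge1$.

**The Ratio Estimator.** Put $h=\max\{H_T,\varepsilon_0\}$. Then $\check G_T-G=(L_T-L+G(H-h))/h$, and $|H-h|\le|H-H_T|$ because $H\ge\varepsilon_0$. So (1) gives $R_{\rm DRO}(\hat\pi_T)\le2Z/\kappa$, where
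$$
Z=\frac{\|L_T-L\|+\|H_T-H\|}{\varepsilon_0}+\int_0^1\Delta_{Q_T}(u)\,du .
$$
By (2), each of the two norms has second moment at most $\int_0^\infty2e^{-2Ts}\,ds=1/T$, and hence mean at most $T^{-1/2}$.

**One Reward Level.** Fix $u\in[0,1]$. The reward exceeds $u$ exactly when $m\le\pi(x)<v(x)-u$, so
$$
\mathbf 1_{r_\pi(x,m)>u}=\mathbf 1_{\pi(x)\ge m}-\mathbf 1_{\pi(x)\ge\max\{m,\,v(x)-u\}}.\tag{3}
$$
Given $x_1,\dots,x_T$, the conditional mean of $\mathbf 1_{r_\pi(x_t,m_t)>u}$ is $f_{\pi,u}(x_t)$. Therefore
$$
\mathbb E\Delta_{Q_T}(u)\le\mathbb E\sup_{\pi\in\Pi}\Big|\frac1T\sum_{t=1}^T\mathbf 1_{r_\pi(x_t,m_t)>u}-\mathbb P_J(r_\pi>u)\Big|\le500\sqrt{\frac dT}.
$$
The first step is conditional Jensen. The second uses (3) and applies Lemma 3 to the subgraph class twice: at the i.i.d. points $(x_t,m_t)$, and at the i.i.d. points $(x_t,\max\{m_t,v(x_t)-u\})$.

**Concentration.** Integrating over $u$ yields
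$$
\mathbb EZ\le\frac2{\varepsilon_0\sqrt T}+500\sqrt{\frac dT}.
$$
Changing one pair $(x_t,m_t)$ changes each norm and each $\Delta_{Q_T}(u)$ by at most $1/T$. It therefore changes $Z$ by at most $3/(\varepsilon_0T)$. McDiarmid's inequality gives $\mathbb P(Z>\mathbb EZ+3\delta)\le e^{-2T\varepsilon_0^2\delta^2}$, which proves the theorem. □

### C.2 Proof of Lemma 3

We use Sauer's lemma [13]: if $A\subseteq\{0,1\}^n$ has VC dimension at most $d$ and $1\le d\le n$, then $|A|\le\sum_{i\le d}\binom ni\le(en/d)^d$.

Let $\sigma$ denote a vector of independent uniform signs. Define
$$
\mathscr R(n)=\max_A\ \mathbb E\max_{a\in A}|\langle\sigma,a\rangle|,
$$
where $A$ ranges over the nonempty subsets of $\{0,1\}^n$ of VC dimension at most $d$. Clearly $\mathscr R(n)\le n$, and appending zero coordinates shows that $\mathscr R$ is nondecreasing.

Let $(\xi'_t)$ be an independent copy of the sample. By Jensen's inequality and symmetry, the expectation in the lemma is at most
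$$
\frac1T\,\mathbb E\sup_{f\in\mathscr F}\Big|\sum_{t=1}^T\sigma_t\big(f(\xi_t)-f(\xi_t')\big)\Big|\le\frac{2\mathscr R(T)}T.
$$
It remains to show that $\mathscr R(T)\le125\sqrt{dT}$.

**Halving.** Let $n\ge d$, let $A$ attain $\mathscr R(2n)$, and put $B=A\cup(-A)$. For $\beta>0$ and $w\in\mathbb R^{2n}$, define
$$
\Phi(w)=\frac1\beta\log\sum_{a\in B}e^{\beta\langle w,a\rangle},
\qquad\text{so that}\qquad
0\le\Phi(w)-\max_{a\in A}|\langle w,a\rangle|\le\frac{\log|B|}\beta.\tag{4}
$$

Split the $2n$ coordinates into $n$ pairs. Let $\tau\in\mathbb R^{2n}$ be independent of $\sigma$ and have independent pairs, each uniform on the four points $(\pm\sqrt2,0)$, $(0,\pm\sqrt2)$. Given its support, $\tau$ is $\sqrt2$ times a vector of $n$ independent signs. Restricting $A$ to that support does not increase its VC dimension, so
$$
\mathbb E\max_{a\in A}|\langle\tau,a\rangle|\le\sqrt2\,\mathscr R(n).\tag{5}
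$$

We next compare $\Phi(\sigma)$ with $\Phi(\tau)$. The third derivative of $s\mapsto\Phi(w+sz)$ is $\beta^2$ times the third central moment of $\langle z,a\rangle$, where $a\in B$ has probability proportional to $e^{\beta\langle w+sz,a\rangle}$. Since $|\langle z,a\rangle|\le\|z\|_1$, this moment is at most $2\|z\|_1\operatorname{Var}\langle z,a\rangle\le2\|z\|_1^3$ in absolute value. Thus $\Phi(w+z)$ differs from its second-order Taylor polynomial at $w$ by at most $\beta^2\|z\|_1^3/3$.

Replace the pairs of $\sigma$ by those of $\tau$, one at a time. At each step, condition on the other pairs and expand about the point where the current pair is zero. Both versions of that pair have mean zero and identity covariance, so the Taylor polynomials have equal expectations. Their $\ell^1$ norms are $2$ and $\sqrt2$, so the step changes $\mathbb E\Phi$ by at most $\beta^2(8+2\sqrt2)/3\le4\beta^2$. Summing over the $n$ steps and using (4), (5) and Sauer's lemma, we obtain
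$$
\mathscr R(2n)\le\sqrt2\,\mathscr R(n)+\frac{\log2+d\log(2en/d)}\beta+4n\beta^2.\tag{6}
$$

**Summing the Errors.** Put $c_j=\mathscr R(2^jd)/(2^{j/2}d)$, so that $c_0\le1$. For $j\ge1$, take $2n=2^jd$ and $\beta=2^{-j/3}$ in (6). The numerator there is at most $(2+0.7j)d$, and $4n\beta^2=2d\,2^{j/3}$. With $q=2^{-1/6}<0.891$, this gives
$$
c_j\le c_{j-1}+(4+0.7j)q^j,
\qquad\text{and hence}\qquad
c_j\le1+\frac{4q}{1-q}+\frac{0.7q}{(1-q)^2}<87 .
$$
If $T\le d$, then $\mathscr R(T)\le T\le\sqrt{dT}$. Otherwise choose $j$ with $T\le2^jd<2T$. Then
$$
\mathscr R(T)\le\mathscr R(2^jd)\le87\sqrt{2dT}\le125\sqrt{dT}.\qquad\square
$$
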